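# Projected Normal Distribution: What Means and Covariances Determine

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected normal distribution is the law of the direction of a Gaussian vector $x$. Dividing $x$ by $\sqrt{x^TBx+c}$ instead of by its length gives a model of divisive normalization in neural populations. These models have been fitted by moment matching, without a guarantee that the moments determine the parameters. We study this question for the exact mean and covariance. On the circle, we show that they always determine the projected normal parameters up to scale. In arbitrary dimension and with $B$ known, we prove uniqueness up to scale under an upper bound on the largest noise eigenvalue. The bound holds at every signal strength for well-conditioned noise in high dimension, and for all sufficiently strong signals in dimension at least three. We then let $B$ be unknown, with $c>0$, dimension at least two, and stimuli that change only the mean of $x$. For almost every parameter value, the response moments at three stimuli determine all parameters up to scale, including unrestricted positive definite normalization and noise matrices. Two stimuli fail on a nonempty open set of parameters, in every such dimension.

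## 1 Introduction

If $x\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^n$, its direction $x/\|x\|$ has the projected normal, or angular Gaussian, distribution $\mathcal{PN}(\mu,\Sigma)$. This family describes skewed, anisotropic and bimodal directional data (Wang and Gelfand 2013; Hernandez-Stumpfhauser et al. 2017; Paine et al. 2018).

The same construction appears in neuroscience as divisive normalization (Carandini and Heeger 2012). Herrera-Esposito and Burge (2025) model the response of a neural population to a noisy input $x$ by

$$y=\frac{x}{\sqrt{x^TBx+c}},$$

where $B$ is a symmetric positive definite (SPD) matrix of normalization weights and $c\ge0$. They denote this law by $\mathcal{PN}_{Bc}(\mu,\Sigma,B,c)$. An attraction of such models is that response variability might reveal inputs and normalization signals that are not recorded (see also Coen-Cagli and Solomon 2019; Weiss et al. 2023).

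Herrera-Esposito and Burge approximate the mean and covariance of $y$ and fit the parameters by matching these moments. Their simulations recover $\mu$ and $\Sigma$ well. To recover $B$, they restrict $\Sigma$ to be isotropic and $B-I$ to have rank one, and they leave the unrestricted fit as a challenge. Behind both problems is the question of whether the moments determine the parameters at all.

The closest earlier result that we know is by Dürre, Tyler and Vogel (2016). For $\mu=0$, they show that the second moment of $x/\|x\|$ determines $\Sigma$ up to scale. Moment estimation on the circle with isotropic $\Sigma$ is treated by Mardia and Miranda de Sá (2026). Both settings have a symmetry that is lost when $\mu$ and $\Sigma$ are free. There is also a new obstacle: for a strong signal, normalization removes the noise along $\mu$ to first order.

Here, we prove three results.

1. On the circle, the mean and covariance always determine $\mathcal{PN}(\mu,\Sigma)$ (Theorem 1).
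2. For known $B$, they determine $(\mu,\Sigma,c)$ up to scale under a dimension-free bound on the largest noise eigenvalue. No bound is imposed on competing parameters (Theorem 2).
3. Let $n\ge2$ and $c>0$, and let stimuli change only $\mu$. Then three is the smallest number of stimuli whose moments determine almost every model up to scale, with $B$ and $\Sigma$ both unknown (Theorem 3).

## 2 The projected normal distribution $\mathcal{PN}(\mu,\Sigma)$ on the circle

#### Notation

We write $r=\sqrt{x^TBx+c}$, $R=\mathbb E r^2$, $\gamma=\mathbb Ey$ and $\Psi=\operatorname{cov}(y)$. We always assume $R>0$, and $\Sigma$ is SPD unless singular matrices are explicitly allowed. A prime marks a second model. Two models have the same *moments* $(\gamma,\Psi)$ exactly when they give the same expectation to every polynomial in $y$ of degree at most two. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

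A *rescaling* replaces $(\mu,\Sigma,c)$ by $(a\mu,a^2\Sigma,a^2c)$ with $a>0$. It does not change the law of $y$. When $B$ is known, multiplying $x$ and $y$ by $B^{1/2}$ reduces the model to $B=I$.

Along a path of parameters indexed by $s$, the Gaussian differentiation formula (Price 1958) gives

$$\frac{d}{ds}\mathbb E_s f=\mathbb E_s\mathcal Df,\qquad \mathcal D=\dot\mu^T\nabla+\tfrac12\operatorname{tr}(\dot\Sigma\nabla^2)+\dot c\,\partial_c. \tag{1}$$

This holds for smooth $f(x,c)$ with polynomially bounded derivatives, even if $\Sigma$ is singular. When $c$ can vanish, we apply (1) with $c+\varepsilon$, integrate in $s$, and let $\varepsilon\to0$. Our bounds on negative powers of $r$ are uniform in $\varepsilon$.

### 2.1 Uniqueness of moment matching

Let $n=2$, $B=I$ and $c=0$. Writing $y=(\cos\phi,\sin\phi)$, the moments are equivalent to

$$\mathcal M=\mathbb E(\cos\phi,\ \sin\phi,\ \cos2\phi,\ \sin2\phi)\in\mathbb R^4.$$

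We fix the scale by $R=1$ and use the coordinates $\mu$ and $S=\Sigma+\mu\mu^T$. Allowing singular $\Sigma$, the parameters form the four-dimensional convex body

$$\mathcal C=\{(\mu,S):S\succeq\mu\mu^T,\ \operatorname{tr}S=1\}.$$

Its interior corresponds to SPD $\Sigma$. The map $\mathcal M$ is smooth there. It is continuous on $\mathcal C$ because $x\ne0$ almost surely.

**Theorem 1.** *The map $\mathcal M$ is injective on $\mathcal C$, and is a diffeomorphism from the interior of $\mathcal C$ onto an open set. Thus the moments of a projected normal distribution on the circle determine $(\mu,\Sigma)$ up to rescaling.*

We prove local invertibility, then injectivity on the boundary, and then combine the two.

### 2.2 Local invertibility

This step adapts the level-set argument in the Radó–Kneser–Choquet theorem on harmonic maps (see Duren 2004).

Suppose that the differential of $\mathcal M$ is singular at an interior point. Then $\mathbb Ef(\phi)$ is stationary there for some nonconstant trigonometric polynomial $f$ of degree at most two. By scale invariance, it is stationary in all directions of $(\mu,\Sigma)$. Subtract a constant so that $\mathbb Ef=0$.

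Regard $f$ as a function on $\mathbb R^2\setminus\{0\}$ that is constant on rays, and define

$$u(p)=\mathbb Ef\big(\Sigma^{1/2}(p+z)\big),\qquad z\sim\mathcal N(0,I).$$

The function $u$ is real analytic. Derivatives of a Gaussian density in its covariance are second derivatives in its mean. Hence $u$, $\nabla u$ and $\nabla^2u$ vanish at $p_0=\Sigma^{-1/2}\mu$. Replacing $p+z$ by $a(p+z)$ leaves $u$ unchanged, and differentiating at $a=1$ gives

$$\Delta u+p^T\nabla u=0. \tag{2}$$

Add a circle of directions at infinity, making the plane a closed disc. Then $u$ extends continuously, with boundary values $f(\Sigma^{1/2}\,\cdot)$. These have at most four zeros, so they are positive on at most two arcs. Since $u$ is not constant, the strong maximum principle shows that every component of $\{u>0\}$ meets the boundary. There are therefore at most two components.

The first nonzero Taylor term of $u$ at $p_0$ has degree $k\ge3$, and it is harmonic by (2). So there are $2k$ short radial segments from $p_0$ on which $u$ has alternating signs. Two of the positive segments lie in the same component. Join them by a path in $\{u>0\}$ that avoids the boundary circle. This gives a simple closed curve through $p_0$ on which $u\ge0$.

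A negative segment lies on each side of this curve. Thus $u$ has a negative minimum inside it, contradicting the maximum principle. The Jacobian of $\mathcal M$ never vanishes in the interior.

### 2.3 Singular covariance matrices

If $\Sigma$ is singular, there are two possibilities.

The first is that $x$ lies on a line through the origin. This happens exactly when $\mathbb Eyy^T$ has rank one, and that matrix gives the line. Then $\gamma$ gives the probability of each half-line. This determines the normal law on the line, possibly a point mass, up to scale.

The second is that $x$ is a nondegenerate normal variable on a line that misses the origin. Then $y$ has a density supported on a half-circle. We claim that the difference of two such densities changes sign at most four times around the circle.

For parallel lines on opposite sides of the origin there are two changes. Parallel lines on the same side coincide after rescaling, and two distinct normal densities cross at most twice.

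In the remaining case, a linear map sends the lines to $\{x_1=1\}$ and $\{x_2=1\}$ without altering the number of sign changes. Let the free coordinates have laws $\mathcal N(m_1,s_1^2)$ and $\mathcal N(m_2,s_2^2)$. The supports overlap in the first quadrant. There, the log ratio of the densities of $w=x_2/x_1$ is

$$h(w)=-\frac{(w-m_1)^2}{2s_1^2}+\frac{(w^{-1}-m_2)^2}{2s_2^2}+2\log w+\text{constant}.$$

Consequently,

$$w^3h'(w)=-\frac{w^4}{s_1^2}+\frac{m_1w^3}{s_1^2}+2w^2+\frac{m_2w}{s_2^2}-\frac1{s_2^2}.$$

The coefficients change sign exactly twice, whatever $m_1$ and $m_2$ are. By Descartes' rule and Rolle's theorem, $h$ has at most three positive zeros. Its limits $h(0+)=+\infty$ and $h(\infty)=-\infty$ agree with the signs of the density difference in the adjacent quadrants. Both densities vanish in the third quadrant, which adds one change. This proves the claim.

Therefore a product $\pm\prod_i\sin((\phi-\phi_i)/2)$ with two or four factors has the sign of the density difference wherever that difference is nonzero. This product is a trigonometric polynomial of degree at most two. Equal moments thus force equal densities, and hence equal parameters up to rescaling. So $\mathcal M$ is injective on $\partial\mathcal C$.

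### 2.4 From local to global uniqueness

The last step is a standard degree argument (compare Meisters and Olech 1963). By the Jordan–Brouwer theorem, the complement of $\mathcal M(\partial\mathcal C)$ has one bounded component $U$ and one unbounded component, and $\mathcal M(\partial\mathcal C)$ is the boundary of each.

Extend the inverse of $\mathcal M|_{\partial\mathcal C}$ to a continuous map $H$ on $\mathbb R^4$. For an interior point $p$, the product formula for the degree (Deimling 1985, §5) gives

$$1=\deg(H\circ\mathcal M,\operatorname{int}\mathcal C,p)=\deg(\mathcal M,\operatorname{int}\mathcal C,U)\,\deg(H,U,p).$$

Thus $\mathcal M$ has degree $\pm1$ over $U$. It has degree zero over the unbounded component. Its Jacobian has constant sign, so points of $U$ have one preimage and points of the unbounded component have none. The image of the interior is open, so it cannot meet $\mathcal M(\partial\mathcal C)$ either. This proves Theorem 1. ∎

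## 3 Generalizations with a known matrix $B$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B\Sigma$, and put

$$\tau=c+\sum_{i\ge3}\lambda_i.$$

Recall that $R=\mu^TB\mu+\operatorname{tr}(B\Sigma)+c$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property in every dimension. Suppose that $\Sigma$ is SPD, $c\ge0$ and*

$$C_0\lambda_1^2\le\tau R. \tag{3}$$

*Then every $(\mu',\Sigma',c')$ with $\Sigma'\succeq0$ and $c'\ge0$ that gives the same moments with the same $B$ is a rescaling of $(\mu,\Sigma,c)$.*

Condition (3) holds for all $\mu$ and $c$ if $n\ge2+\sqrt{C_0}\,\lambda_1/\lambda_n$. If $n\ge3$ or $c>0$, it holds for any given $\Sigma$ once $\mu^TB\mu$ is large enough.

For the proof, take $B=I$. If the theorem were false, there would be a sequence of pairs of models with equal moments, not related by rescaling, with $\lambda_1^2/(\tau R)\to0$. The dimension may vary along the sequence. All $O(\cdot)$ and $o(\cdot)$ terms refer to this sequence and are uniform along the interpolating paths used below. Appendix A collects the bounds on quadratic forms that we need.

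### 3.1 The competing model has small noise

Rescale so that $R=R'=1$. Since $\tau\le1$, we have $\lambda_1\to0$. From $x-y=(r-1)y$,

$$\mathbb E\|x-y\|^2\le\operatorname{var}(r^2)\le4\lambda_1.$$

Hence

$$\|\gamma-\mu\|\le2\sqrt{\lambda_1},\qquad\Psi\preceq9\lambda_1I. \tag{4}$$

Let $e$ be a top unit eigenvector of $\Sigma'$. In the second model, $e^Tx$ is independent of $r^2-(e^Tx)^2$, and the latter is at most $2$ with probability at least $1/2$. Each event $\pm e^Tx\ge1$ has probability at least $\Phi(-2/\sqrt{\lambda_1'})$, where $\Phi$ is the standard normal distribution function. So each event $\pm e^Ty\ge1/\sqrt3$ has at least half that probability, and

$$e^T\Psi e\ge\tfrac16\,\Phi\big(-2/\sqrt{\lambda_1'}\big).$$

It follows that $\lambda_1'\to0$. Applying (4) to the second model gives $\mu'=\gamma+o(1)$. After passing to a subsequence, either $\|\gamma\|$ stays away from $1$ or $\|\gamma\|\to1$.

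### 3.2 Responses away from saturation

Suppose that $\|\gamma\|$ stays away from $1$. Put $v=\mu'-\mu$, $H=\Sigma'-\Sigma$ and $N=\|v\|+\|H\|_F>0$. Interpolate $\mu_s$ and $\Sigma_s$ linearly, and set $c_s=1-\|\mu_s\|^2-\operatorname{tr}\Sigma_s$. This is nonnegative by concavity.

Along the path, $c_s+\operatorname{tr}\Sigma_s$ stays away from zero and $\operatorname{var}(r^2)\to0$. By (A2), each fixed power of $r^{-1}$ tends to $1$ in every $L^p$, $p<\infty$. Also $\|\Sigma_s\|_F^2\le\max(\lambda_1,\lambda_1')\to0$. By (A1),

$$a^Tx=a^T\gamma+o(\|a\|),\qquad x^TAx=\gamma^TA\gamma+o(\|A\|_F) \tag{5}$$

in every such $L^p$, uniformly in $a$ and $A$.

For $f=p(x)h(r^2)$, the operator in (1) gives

$$\mathcal Df=h\big[v^T\nabla p+\tfrac12\operatorname{tr}(H\nabla^2p)\big]+2h'\big[x^TH\nabla p+p\,v^T(x-\mu_s)\big]+2h''p\,x^THx.$$

Apply this to $a^Tx/r$ and $x^TAx/r^2$, use (5), and integrate over $s\in[0,1]$. The moments agree at the endpoints, so

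$$\begin{aligned}
v-H\gamma+\tfrac32(\gamma^TH\gamma)\gamma&=o(N),\\
v\gamma^T+\gamma v^T+H-2H\gamma\gamma^T-2\gamma\gamma^TH+4(\gamma^TH\gamma)\gamma\gamma^T&=o(N),
\end{aligned}$$

in the Euclidean and Frobenius norms. Eliminating $v$ leaves

$$(I-\gamma\gamma^T)H(I-\gamma\gamma^T)=o(N).$$

The inverse of $I-\gamma\gamma^T$ is bounded. Thus $H=o(N)$ and $v=o(N)$, a contradiction.

### 3.3 Responses near saturation

Now suppose that $\|\gamma\|\to1$, so that the last step fails. We use the curvature of the sphere. The radial response is nearly quadratic in the tangential responses, so $\Psi$ contains information about their third and fourth moments.

#### 3.3.1 Rescaled moments

Take the first axis along $\gamma$, and rescale both models so that $\mu_1=\mu_1'=1$. Both scale factors tend to $1$. Let $\theta=c+\sum_{i\ge2}\mathbb Ex_i^2$, computed in the first model. In both models write

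$$x=(1+\xi,\sqrt\theta\,z),\qquad c=\theta\kappa,\qquad Q=\|z\|^2+\kappa.$$

The parameters become

$$a=\mathbb Ez,\quad G=\operatorname{cov}(z),\quad\kappa,\quad k=\operatorname{cov}(z,\xi),\quad\nu=\operatorname{var}(\xi).$$

We have $\theta,\nu,\nu'\to0$. In the first model, $\mathbb EQ=1$ and eventually

$$0<\nu^2\le\lambda_1^2\le\tau\le\theta. \tag{6}$$

Set $V=2(1-y_1)/\theta$, and note that $V\ge(1-y_1^2)/\theta=Q/r^2$. Consider

$$f_1=\frac zr,\quad f_2=f_1f_1^T,\quad f_3=\frac\kappa{r^2}=\frac{1-\|y\|^2}{\theta},\quad f_4=Vf_1,\quad f_5=V^2.$$

These are polynomials in $y$ of degree at most two, so $\mathbb Ef_j=\mathbb E'f_j$. Our choice of axis gives $\mathbb Ef_1=0$. In the rest of the proof, matrices are measured in the trace norm.

Fix a smooth cutoff $0\le\chi(\xi)\le1$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. On its support, $V=2Q/[r(r+1+\xi)]$ and $r^2=(1+\xi)^2+\theta Q$. Thus

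$$\chi f_j=p_j\,\varphi_j(\xi,\theta Q),\qquad(p_1,\dots,p_5)=(z,\ zz^T,\ \kappa,\ Qz,\ Q^2). \tag{7}$$

The $\varphi_j$ are fixed smooth functions on $\mathbb R\times[0,\infty)$, bounded together with their derivatives. Near $\xi=0$ they satisfy $\varphi_j(\xi,0)=(1+\xi)^{-d_j}$, where $d=(1,2,2,3,4)$.

We have $f_5\le16\theta^{-2}$ and $\Pr(|\xi|\ge\frac14)\le2e^{-1/(32\nu)}$. So (6) and (7) give

$$\mathbb E(1-\chi)f_5=O(\nu^2),\qquad\mathbb E'V^2=\mathbb EV^2=O(1). \tag{8}$$

Since $Q\le Vr^2$, the Cauchy–Schwarz inequality gives $\mathbb E'Q=O(1)$. For $j\le4$ we have $\|f_j\|\le1+V^{3/2}$, and Hölder's inequality gives

$$\mathbb E\|(1-\chi)f_j\|=O(\nu^2),\qquad\mathbb E'\|(1-\chi)f_j\|=O(\nu'^2). \tag{9}$$

By (7) and (9), the expectations of $f_j$ and $p_j$ differ by $o(1)$ for $j\le3$, in both models. Hence

$$a,\ a'=o(1),\qquad G'=G+o(1),\qquad\kappa'=\kappa+o(1). \tag{10}$$

#### 3.3.2 Linearization

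Interpolate all five parameters linearly. Denote their increments by $\delta a=a'-a$ and so on, and put

$$N=\|\delta a\|+\|\delta G\|_*+|\delta\kappa|+\|\delta k\|+|\delta\nu|>0.$$

The operator in (1) is

$$\mathcal D=\mathcal D_0+\delta k^T\nabla_z\partial_\xi+\tfrac12\delta\nu\,\partial_\xi^2,\qquad\mathcal D_0=\delta a^T\nabla_z+\tfrac12\operatorname{tr}(\delta G\nabla_z^2)+\delta\kappa\,\partial_\kappa.$$

A derivative in $z$ or $\kappa$ that falls on $\varphi_j$ produces a factor $\theta$. Each moment of $Q$ is bounded along the path. Therefore

$$\mathbb E_s\mathcal D(\chi f_j)=\mathbb E_s\big[\mathcal D_0p_j-d_j\,\delta k^T\nabla_zp_j+\tfrac12d_j(d_j+1)\,\delta\nu\,p_j\big]+o(N).$$

By (10), up to $o(1)$ we have $\mathbb E_sz=\mathbb E_sQz=0$, $\mathbb E_szz^T=G$, $\mathbb E_sQ=1$ and $\mathbb E_sQ^2=1+2\operatorname{tr}G^2$. The differences $\Delta_j=\mathbb E'\chi f_j-\mathbb E\chi f_j$ are thus, up to $o(N)$,

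$$\begin{aligned}
\Delta_1&=\delta a-\delta k,\\
\Delta_2&=\delta G+3G\,\delta\nu,\\
\Delta_3&=\delta\kappa+3\kappa\,\delta\nu,\\
\Delta_4&=(I+2G)(\delta a-3\delta k),\\
\Delta_5&=2(\operatorname{tr}\delta G+\delta\kappa)+4\operatorname{tr}(G\,\delta G)+10(1+2\operatorname{tr}G^2)\,\delta\nu.
\end{aligned}$$

Put $\eta=\sum_{j\le4}\|\Delta_j\|$. Solve the first four equations and substitute into the fifth, using $\operatorname{tr}G+\kappa=1+o(1)$. This gives

$$N=O(|\delta\nu|+\eta),\qquad\Delta_5=\big(4+8\operatorname{tr}G^2+o(1)\big)\delta\nu+O(\eta). \tag{11}$$

#### 3.3.3 Removing the cutoff

Equality of the moments means that

$$\Delta_j=\mathbb E(1-\chi)f_j-\mathbb E'(1-\chi)f_j.$$

By (9), $\eta=O(\nu^2+\nu'^2)$. We do not yet know that the tail of $f_5$ is small in the second model. It is nonnegative, however, so (8) gives $\Delta_5\le O(\nu^2)$. Then (11) gives $\nu'-\nu\le O(\nu^2+\nu'^2)$, and eventually $\nu'\le2\nu$.

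We can now bound the differences of the tails in terms of $N$. The first two directional derivatives of $y$ in $x$, and its derivative in $c$, are $O(1+r^{-2})$. The increments of $\mu$, $\Sigma$ and $c$ are $O(N)$. Hence, for an absolute constant $C$,

$$\|\mathcal D((1-\chi)f_j)\|\le CN\theta^{-2}(1+r^{-2})\,\mathbf 1_{\{|\xi|\ge1/4\}}.$$

Along the path, $\tau_s\ge(1-s)\tau$ by monotonicity of eigenvalues, and $c_s+\operatorname{tr}\Sigma_s\ge\theta/2$ by (10). So (A3) and (6) give $\|r^{-2}\|_{L^{5/4}}=O(\nu^{-2}(1-s)^{-3/5})$. This is integrable in $s$. Hölder's inequality now gives, for all five $j$,

$$\|\Delta_j\|=O\big(N\nu^{-6}e^{-1/(320\nu)}\big)=o(N).$$

By (11), $\delta\nu=o(N)$, and then $N=o(N)$. This contradiction proves Theorem 2. ∎

### 3.4 Consequence for moment matching

Suppose that the true model satisfies the assumptions of Theorem 1 or 2, and that we have independent samples of $y$. Minimize the squared distance between the exact and empirical moments over the parameters with $R=1$. Allow singular $\Sigma$, and keep $c=0$ in the setting of Theorem 1.

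This parameter set is compact and the moments are continuous on it. Almost surely, every limit point of global minimizers therefore has the true moments. By uniqueness, global minimizers converge almost surely to the true parameters, scaled to $R=1$.

## 4 Generalizations with an unknown matrix $B$

We now observe the moments for $m$ stimuli, with

$$y_k\sim\mathcal{PN}_{Bc}(\mu_k,\Sigma,B,c),\qquad k=1,\dots,m.$$

The input means $\mu_k$ are unknown. The SPD matrices $\Sigma$ and $B$ are unknown and shared across stimuli. We assume $c>0$ and fix the scale by $c=1$. "Almost every" refers to Lebesgue measure on the parameters $(\Sigma,B,\mu_1,\dots,\mu_m)$.

**Theorem 3.** *Let $n\ge2$ and $c=1$.*

*(a) If $m=1$, then for almost every parameter value, every $B'$ sufficiently close to $B$ reproduces the moments with suitable $\mu_1'$ and $\Sigma'$.*

*(b) If $m=2$, almost every parameter value shares its moments with at most countably many others. There is a nonempty open set of parameter values, each of which shares its moments with another.*

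*(c) If $m\ge3$, almost every parameter value shares its moments with no other.*

### 4.1 The covariance as a function of the mean

Write $\omega=(\Sigma,B)$ and $\mathcal E_B=\{g:g^TBg<1\}$. The moments are real analytic in $(\mu,\omega)$. Indeed, for nearby complex parameters $\operatorname{Re}r^2\ge1$, and the integrands have a Gaussian bound.

We have $B\gamma=\nabla_\mu\mathbb Er$. The function $\mathbb Er$ has a positive definite Hessian in $\mu$ and is at least $\sqrt{\mu^TB\mu}$. So $\mathbb Er-g^TB\mu$ has a unique minimizer for each $g\in\mathcal E_B$. It follows that $\mu\mapsto\gamma$ is an analytic diffeomorphism of $\mathbb R^n$ onto $\mathcal E_B$.

We can therefore write $\Psi_\omega(g)$ for the response covariance when the response mean is $g$. This function is jointly analytic in $(\omega,g)$.

**Lemma 4.** *If $\Psi_\omega=\Psi_{\omega'}$ on a subset of $\mathcal E_B\cap\mathcal E_{B'}$ of positive measure, then $\omega=\omega'$.*

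*Proof.* By analyticity, the functions agree on the whole intersection. Suppose that $B\ne B'$. After exchanging the models if needed, some boundary point $g$ of $\mathcal E_B$ lies in $\mathcal E_{B'}$. Since $y^TBy<1$, we have $\operatorname{tr}(B\Psi_\omega(sg))\le1-s^2\to0$ as $s\uparrow1$. But $\Psi_{\omega'}(g)$ is positive definite, because the response has a density. Hence $B=B'$, and we may take both to be $I$.

At $g=0$, both input means are zero. We finish with a convexity argument familiar from angular Gaussian estimation (Auderset et al. 2005). Write $\Sigma'=e^A\Sigma e^A$ with $A$ symmetric, and put

$$h(s)=\mathbb E\log\big(1+\|e^{sA}x\|^2\big),\qquad x\sim\mathcal N(0,\Sigma).$$

In an eigenbasis of $A$, the integrand is the logarithm of a sum of exponentials in $s$. So $h$ is strictly convex unless $A=0$. However,

$$h'(0)=2\operatorname{tr}(A\Psi_\omega(0))=2\operatorname{tr}(A\Psi_{\omega'}(0))=h'(1).$$

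Thus $A=0$. ∎

### 4.2 One and two stimuli

As $\Sigma\to0$, the derivative of $\Psi_\omega(g)$ in $\Sigma$ tends to an invertible map, by (B1) in Appendix B. Its determinant is analytic on a connected domain, so it is nonzero almost everywhere. The implicit function theorem proves (a).

Let $\mathcal F$ send $(\omega,\mu_1,\mu_2)$ to the moments for two stimuli. Its domain and target both have dimension $n(n+1)+2n$. Call a point *regular* if the differential of $\mathcal F$ is invertible there. Appendix B proves the following.

**Lemma 5.** *For every $n\ge2$, there are two distinct regular points with the same image under $\mathcal F$.*

By the inverse function theorem, disjoint neighborhoods of these points have the same image. This gives the open set in (b).

Lemma 5 also shows that the analytic Jacobian of $\mathcal F$ vanishes only on a null set. So preimages of null sets under $\mathcal F$ are null. By Sard's theorem, almost every parameter value therefore maps to a regular value. The preimage of a regular value is discrete, and hence countable. This proves (b).

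### 4.3 Three stimuli

We use an additional generic experiment to separate the remaining candidates, an idea common in analytic identification problems (compare Sontag 2002).

Fix $(\omega,\mu_1,\mu_2)$ whose moments have countably many preimages. A candidate $\omega'\ne\omega$ among them can match a third stimulus only if $\gamma_3\in\mathcal E_{B'}$ and

$$\Psi_{\omega'}(\gamma_3)=\Psi_\omega(\gamma_3).$$

By Lemma 4, this confines $\gamma_3$, and hence $\mu_3$, to a null set. Outside the union of these countably many null sets, $\omega$ is determined. Each $\gamma_k$ then determines $\mu_k$, including those of any further stimuli.

The set of parameter values that share their moments with another is a projection of a $\sigma$-compact set, so it is measurable. Fubini's theorem proves (c). ∎

## 5 Discussion

Theorems 1 and 2 show that exact moment matching has a unique solution on the circle, and in any dimension when $B$ is known and (3) holds. Condition (3) concerns only one of the two models being compared. It therefore excludes distant solutions as well as nearby ones.

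Theorem 3 addresses the unrestricted fit left open by Herrera-Esposito and Burge. With one stimulus, a better optimizer cannot recover $B$, because almost every model has a continuum of exact matches. If $c>0$ and the noise covariance is shared, three generic stimuli remove the ambiguity. No restriction on the form of $B$ or $\Sigma$ is needed, and the number three does not grow with the population size.

Some questions remain. We have not proved uniqueness for every $\mathcal{PN}(\mu,\Sigma)$ with $n\ge3$, although we conjecture it. Our proof gives no numerical value for $C_0$. The theorems concern exact moments, and do not cover fits that use approximate moment formulas. Finally, Theorem 3 does not say how many trials are needed to estimate $B$ accurately.

## Appendix A: Bounds for quadratic forms of Gaussian variables

For symmetric $A$, we have (Mathai and Provost 1992)

$$\mathbb Ex^TAx=\mu^TA\mu+\operatorname{tr}(A\Sigma),\qquad\operatorname{var}(x^TAx)=2\operatorname{tr}(A\Sigma A\Sigma)+4\mu^TA\Sigma A\mu. \tag{A1}$$

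For Gaussian polynomials of degree at most two, the $L^p$ norms with $1\le p<\infty$ are comparable, with constants that do not depend on the dimension (Janson 1997, Chapter 5).

Let $B=I$ and $T=c+\operatorname{tr}\Sigma$. Negative moments of $r$ are given by

$$\mathbb Er^{-2p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}Z(t)\,dt,\qquad Z(t)=\mathbb Ee^{-tr^2}\le e^{-ct}\prod_i(1+2t\lambda_i)^{-1/2}.$$

For $\lambda\ge\lambda_1$, concavity of the logarithm gives $Z(t)\le(1+2t\lambda)^{-T/(2\lambda)}$. Taking $\lambda=T/(4p)$ yields

$$\|r^{-2}\|_{L^p}\le C_p/T\qquad\text{if }\lambda_1\le T/(4p). \tag{A2}$$

For a second bound, group the eigenvalues by their index modulo three, and add $c/3$ to each group. The first group has sum at least $T/3$, and the other two have sums at least $\tau/3$. Therefore

$$Z(t)\le(1+2tT/3)^{-1/2}(1+2t\tau/3)^{-1}.$$

Integration gives $\mathbb Er^{-5/2}\le CT^{-1/2}\tau^{-3/4}$ with $C$ absolute. Equivalently,

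$$\|r^{-2}\|_{L^{5/4}}\le C^{4/5}\,T^{-2/5}\tau^{-3/5}. \tag{A3}$$

## Appendix B: Two models that agree at two stimuli

It suffices to find a regular point at which $B_{12}\ne0$, the response means are the coordinate vectors $e_1,e_2$, and both response covariances are diagonal. Given such a point, reflect the second coordinate in all parameters, and then negate the input mean of the second stimulus. The moments are unchanged, but $B_{12}$ changes sign. The new point is regular by symmetry, which gives Lemma 5.

### B.1 Expansion for small noise

Let $c=1$ and $\Sigma=\varepsilon S$. Since $r\ge1$, formula (1) shows that the moments are smooth up to $\varepsilon=0$, and also up to singular positive semidefinite $B$. For a response mean $g$, put

$$\vartheta=1-g^TBg,\quad J=\sqrt\vartheta\,(I-gg^TB),\quad P=B-Bgg^TB,\quad h=SBg.$$

The matrix $J$ is invertible and equals $\partial\gamma/\partial\mu$ at $\varepsilon=0$. We claim that

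$$J^{-1}\Psi_\omega(g)J^{-T}=\varepsilon S+\varepsilon^2W(g)+O(\varepsilon^3), \tag{B1}$$

locally uniformly together with derivatives in $(S,B,g)$. Here, for a scalar $b$ that we will not need,

$$W(g)=bS+3\vartheta hh^T-2\vartheta SPS+2(gh^TPS+SPhg^T)+\frac{\operatorname{tr}(SPSP)}{2\vartheta}gg^T. \tag{B2}$$

By a change of coordinates and continuity, it suffices to check this for $B=I$. Write $x=(g+w)/\sqrt\vartheta$, $l=g^Tw$ and $q=w^TPw$. Then $y=(g+w)/\sqrt{(1+l)^2+q}$, so

$$P^{-1}(y-g)=w+u_2+u_3+O(\|w\|^4),$$

$$u_2=-lw-\frac q{2\vartheta}g,\qquad u_3=\Big(l^2-\frac q2\Big)w+\frac{ql}\vartheta g.$$

The covariance of $w$ is $\Lambda=\vartheta\varepsilon S$. The condition $\mathbb Ey=g$ gives $\mathbb Ew=\Lambda g+\operatorname{tr}(\Lambda P)g/(2\vartheta)+O(\varepsilon^2)$. Gaussian integration by parts then gives

$$\operatorname{cov}(P^{-1}y)=\Lambda+L\Lambda+\Lambda L^T+\operatorname{cov}(u_2)+O(\varepsilon^3),$$

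where $L$ is the expected Jacobian of $u_2+u_3$. To leading order,

$$\begin{aligned}
L&=-\frac{\operatorname{tr}(\Lambda P)}{2\vartheta}I+\Lambda gg^T-\Lambda P+\frac{gg^T\Lambda P}{\vartheta},\\
\operatorname{cov}(u_2)&=(g^T\Lambda g)\Lambda+\Lambda gg^T\Lambda+\frac{gg^T\Lambda P\Lambda+\Lambda P\Lambda gg^T}\vartheta+\frac{\operatorname{tr}(\Lambda P\Lambda P)}{2\vartheta^2}gg^T.
\end{aligned}$$

Adding the terms and dividing by $\vartheta$ proves (B1) and (B2).

### B.2 Dimension two

Fix the response means at $e_1,e_2$, and write

$$K=I-B=\begin{pmatrix}\vartheta_1&-t\\-t&\vartheta_2\end{pmatrix},\qquad A_k=\Psi_\omega(e_k)/\varepsilon.$$

As coordinates for the pair $(A_1,A_2)$, we use

$$d_k=\sqrt{\det A_k},\quad\alpha_1=\frac{(A_1)_{22}}{d_1},\quad\alpha_2=\frac{(A_2)_{11}}{d_2},\quad\beta_k=\frac{(A_k)_{12}}{d_k}.$$

Let $\rho(S)=S_{12}/\sqrt{\det S}$, and let $J_k$ be $J$ at $g=e_k$. Direct multiplication gives $\beta_k+t\alpha_k=\rho(J_k^{-1}A_kJ_k^{-T})$. By (B1),

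$$\beta_2=\beta_1+t(\alpha_1-\alpha_2)-\varepsilon\Omega+O(\varepsilon^2),\qquad\Omega=d\rho_S\big[W(e_1)-W(e_2)\big]. \tag{B3}$$

At $\varepsilon=0$, we can recover $(S,B)$ smoothly from $(t,\alpha_1,\alpha_2,\beta_1,d_1,d_2)$, using

$$\frac{\vartheta_1}{\vartheta_2}=\sqrt{\frac{d_1}{d_2}},\qquad\vartheta_1\vartheta_2=\frac{1+(\beta_1+t\alpha_1)^2}{\alpha_1\alpha_2},\qquad S=J_1^{-1}A_1J_1^{-T}.$$

These six numbers are therefore local coordinates on the parameters for all small $\varepsilon$. In these coordinates, a point is regular exactly when $\partial_t\beta_2\ne0$.

Consider the curve of parameters, for $t$ near $1/4$, defined by

$$\vartheta_1=2\vartheta_2>0,\qquad\det K=D=\tfrac1{16},\qquad S=\frac{K^{-1}}{\vartheta_1\vartheta_2}.$$

At $t=1/4$ we have $\vartheta_1=1/2$ and $\vartheta_2=1/4$, so $B$ and $S$ are SPD. Along this curve at $\varepsilon=0$, we have $\alpha_1=\alpha_2=D^{-1/2}$ and $\beta_1=0$, and $d_1,d_2$ are constant. It is thus a coordinate line for $t$.

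We compute $\Omega$ on this line. Define

$$\ell(W)=D\Big(\frac{2W_{12}}t-\frac{W_{11}}{\vartheta_2}-\frac{W_{22}}{\vartheta_1}\Big).$$

Differentiating $\rho$, and using that $W$ is quadratic in $S$, gives

$$\frac\Omega t=\frac{\ell(W(e_1))-\ell(W(e_2))}{2D^{3/2}},$$

where $W$ is now evaluated at $S=K^{-1}$. For this $S$ and $g=e_1$, we have $h=(S-I)e_1$ and $SPS=S^2-S-hh^T$. The required quantities are

$$\begin{aligned}
&\ell(S)=0,\qquad\ell(gg^T)=-\frac D{\vartheta_2},\qquad\ell(hh^T)=\frac1{\vartheta_1}-\frac D{\vartheta_2},\qquad\ell(SPS)=\frac{1+D}{\vartheta_2},\\
&\ell(gh^TPS+SPhg^T)=\frac{2(1+D-\vartheta_2-D\vartheta_1)}{\vartheta_2},\\
&\operatorname{tr}(SP)=\frac{\vartheta_1(1-D)}D,\qquad\det(SP)=\frac{\vartheta_1(1+D-\vartheta_1-\vartheta_2)}D.
\end{aligned}$$

Substitute these in (B2), with $\operatorname{tr}(SPSP)=(\operatorname{tr}SP)^2-2\det(SP)$. The result is

$$\ell(W(e_1))=\frac{5(1+D)}{\vartheta_2}-2-\Big(3+9D+\frac{(1-D)^2}{2D}\Big)\frac{\vartheta_1}{\vartheta_2}.$$

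Exchanging the indices gives $\ell(W(e_2))$. On the curve, the difference is $5(1+D)/(2\vartheta_2)$ plus a constant. Since $2\vartheta_2^2=t^2+D$, it follows that $\partial_t(\Omega/t)\ne0$.

For small $\varepsilon>0$, fix $t=1/4$ and keep $\alpha_1,\beta_1,d_1,d_2$ at their values on the curve. By (B3), we can choose $\alpha_2=\alpha_1+O(\varepsilon)$ so that $\beta_2=0$. Both covariances are then diagonal and $B_{12}=1/4$. The point is regular, because

$$\partial_t\beta_2=t\,\partial_t(\beta_2/t)=-\varepsilon t\,\partial_t(\Omega/t)+O(\varepsilon^2)\ne0.$$

### B.3 Higher dimensions

Append $n-2$ independent input coordinates with mean zero, covariance $\Sigma_\perp=\varepsilon I$ and weights $B_\perp=\zeta I$. By symmetry, their responses have mean zero, have a scalar covariance matrix, and are uncorrelated with the first two responses. For small $\zeta$, the implicit function theorem lets us adjust the planar parameters so that the planar moments stay unchanged.

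Only regularity remains. By continuity, it suffices to check it at $\zeta=0$ for a small fixed $\varepsilon$. Reflection of the appended coordinates splits the differential into an odd block and an even block. In both, we hold the response means fixed.

The odd block consists of the entries $(i,j)$ of $S$ and $B$ with $i\le2<j$. At $\varepsilon=0$,

$$(A_k)_{ij}=\vartheta_k\big(S_{ij}-\mathbf 1_{\{i=k\}}(BS)_{kj}\big).$$

For a vector in the kernel, the equations with $i\ne k$ give $\delta S_{1j}=\delta S_{2j}=0$. Those with $i=k$ then give $\delta B_{kj}=0$. So this block is invertible for small $\varepsilon$.

In the even block, $r$ is independent of the appended coordinates. A variation $\delta B_\perp$ therefore acts on the planar moments like a variation $\delta c=\varepsilon\operatorname{tr}\delta B_\perp$. For a vector in the kernel, planar regularity forces the total planar variation, including $\delta c$, to be a rescaling. The appended covariance blocks then give

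$$\mathbb E_k[r^{-2}]\,(\delta\Sigma_\perp-\varepsilon\,\delta c\,I)-2\varepsilon^2\,\mathbb E_k[r^{-4}]\,\delta B_\perp=0,\qquad k=1,2,$$

where $\mathbb E_k$ refers to stimulus $k$. The ratios $\mathbb E_k[r^{-4}]/\mathbb E_k[r^{-2}]$ tend to $\vartheta_k$ as $\varepsilon\to0$, and $\vartheta_1\ne\vartheta_2$. Hence $\delta B_\perp=0$. It follows that $\delta c$, $\delta\Sigma_\perp$ and the planar variation all vanish. This proves Lemma 5. ∎
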